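# A Short Proof of the RIP for Complex Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the bound of Xu, Wang and Shim on the isometry constant of a complex Gaussian matrix with fewer rows than columns. The proof tests each submatrix on one random vector and uses only the spectral theorem and the exponential distribution. It gives an explicit, exponentially small failure probability when the bound is at most 1.62. This includes the whole range in which the bound asserts the restricted isometry property (RIP), namely values up to 1. Examples show that the bound can fail at any value above 1.63.

**Keywords:** Compressive sensing, restricted isometry property, complex Gaussian matrix, random test vector.

## 1 Introduction

Compressive sensing (CS) recovers a $k$-sparse vector $x\in\mathbb C^n$ from the measurements $y=Ax$, where $A\in\mathbb C^{m\times n}$, $m<n$ and $1\le k<n$. Many recovery guarantees are stated through the isometry constant [1]

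$$\delta_k=\max_{|T|=k}\|A_T^*A_T-I\|, \tag{1}$$

where $A_T$ consists of the columns indexed by $T$ and $\|\cdot\|$ is the spectral norm. Sets with $|T|<k$ give principal submatrices, so including them changes nothing. The matrix has the $k$-RIP when $\delta_k<1$.

For real Gaussian matrices, Candès and Tao [1] bounded $\delta_k$ by concentration of the extreme singular values. Baraniuk et al. [2] gave the standard elementary proof, which combines a scalar tail bound with a covering of the sphere. Finer bounds follow from the eigenvalue densities of Wishart matrices [3].

The complex case was considered by Xu, Wang and Shim [4]. In their notation, $A\in\mathrm{GRM}(m,n,1/m)$ means that the real and imaginary parts of the entries are independent $N(0,1/(2m))$ variables. Put

$$\alpha=\frac km,\qquad \gamma=\frac kn,\qquad b=\alpha+2\sqrt\alpha+\sqrt{\frac{4n}{m}H(\gamma)}, \tag{2}$$

where $H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$ and logarithms are natural. Their main theorem states that $A$ has the $k$-RIP with $\delta_k<b$ with overwhelming probability. Their argument rests on the trace exponential estimates of Haagerup and Thorbjørnsen [5].

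In this work, we prove that theorem with the same constants, using no nets, no Gaussian concentration theorem and no result from random matrix theory. To state the probability, define

$$\rho(s)=\int_0^1\frac{4t}{1+st}\,dt=\frac{4\,(s-\log(1+s))}{s^2},\qquad s>-1, \tag{3}$$

with $\rho(0)=2$. The integral shows that $\rho$ is strictly decreasing. We have $\rho(1)=4-4\log2>6/5$, and $\rho(b_0)=1$ at a point $b_0\in(1.62,\,1.63)$.

**Theorem 1.** *Let $m<n$, $1\le k<n$ and $A\in\mathrm{GRM}(m,n,1/m)$. Then*

$$P(\delta_k\ge b)\le\exp\bigl(-(\rho(b)-1)\,nH(\gamma)\bigr), \tag{4}$$

*which is nontrivial exactly when $b<b_0$. In particular, if $b\le1$, then $A$ has the $k$-RIP with*

$$\delta_k<\alpha+2\sqrt\alpha+\sqrt{\frac{4n}{m}H(\gamma)} \tag{5}$$

*with probability at least $1-e^{-nH(\gamma)/5}$.*

No restriction on $b$ is printed in [4], although the isometry constant is defined there to lie in $(0,1)$. A restriction is necessary: Section 3 shows that the unrestricted statement is false, and that neither the threshold $b_0$ nor the coefficient $\rho(b)-1$ can be increased.

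The idea of testing a matrix on a random vector is not new. Dixon [6] used it to estimate extreme eigenvalues, and Sankar, Spielman and Teng [7] used it to bound the inverse of a Gaussian matrix. Averaging also replaces nets in Harrow's moment method [8, Section 3] and in the PAC-Bayesian method of Catoni and others (see [9, Section 2.1]). Our contribution is to show that one test, with the exact measure of a complex spherical cap, already yields the constants in (5).

## 2 Proof of Theorem 1

We treat one vector, then one submatrix, and finally take a union bound over supports as in [1, 4]. If $g$ is a standard complex Gaussian variable, then $P(|g|^2\ge t)=e^{-t}$ for $t\ge0$. Hence a sum $S_d$ of $d$ independent copies of $|g|^2$ satisfies

$$E\bigl[e^{\theta S_d}\bigr]=(1-\theta)^{-d},\qquad\theta<1. \tag{6}$$

The first lemma is the usual Chernoff bound for such sums.

**Lemma 1.** *For a fixed unit vector $x\in\mathbb C^n$ and $0<u\le v$,*

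$$P\bigl(\bigl|\|Ax\|^2-1\bigr|\ge u\bigr)\le2\exp\bigl(-\rho(v)\,mu^2/4\bigr). \tag{7}$$

*Proof.* The entries of $\sqrt m\,Ax$ are independent standard complex Gaussians, so $m\|Ax\|^2$ is distributed as $S_m$. Take $s=u$ for the upper tail and $s=-u$ for the lower tail, which has probability zero unless $u<1$. Markov's inequality and (6), with $\theta=s/(1+s)$, bound the tail by

$$e^{-\theta m(1+s)}(1-\theta)^{-m}=e^{-ms}(1+s)^m=e^{-\rho(s)\,mu^2/4}.$$

In both cases $\rho(s)\ge\rho(v)$. ∎

**Lemma 2.** *Let $M$ be a fixed Hermitian $k\times k$ matrix, let $x$ be uniform on the unit sphere of $\mathbb C^k$, and let $0<\eta<1/2$. Then*

$$P\bigl(|x^*Mx|\ge(1-2\eta)\|M\|\bigr)\ge\eta^{k-1}. \tag{8}$$

*Proof.* By unitary invariance, we may take $M$ diagonal with $|M_{11}|=\|M\|$. If $|x_1|^2\ge1-\eta$, then $|x^*Mx|\ge(1-\eta)\|M\|-\eta\|M\|$. Write $x=g/\|g\|$ for a standard complex Gaussian vector $g$, and put $S=|g_2|^2+\dots+|g_k|^2$. Conditioning on $S$ and using (6), we get

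$$P\bigl(|x_1|^2\ge1-\eta\bigr)=P\bigl(|g_1|^2\ge(\eta^{-1}-1)S\bigr)=E\bigl[e^{-(\eta^{-1}-1)S}\bigr]=\eta^{k-1}.\qquad∎$$

**Lemma 3.** *Suppose that $r\ge\sqrt3$, $v\ge2\sqrt\alpha\,(1+r)$ and $\rho(v)\ge1$. Then, for each $T$ with $|T|=k$,*

$$P\bigl(\|A_T^*A_T-I\|\ge v\bigr)\le e^{-\rho(v)kr^2}. \tag{9}$$

*Proof.* Put $\eta=e^{-2r}$ and $u=(1-2\eta)v$. Since $e^r\ge2(1+r)$ for $r\ge\sqrt3$, we have $4\eta(1+r)^2\le1$. Therefore

$$mu^2/4\ge k(1-4\eta)(1+r)^2\ge k(r^2+2r). \tag{10}$$

Let $p$ be the probability in (9), and draw $x$ uniformly from the unit sphere of $\mathbb C^k$, independently of $A$. We estimate one probability in two ways:

$$\eta^{k-1}p\;\le\;P\bigl(\bigl|\|A_Tx\|^2-1\bigr|\ge u\bigr)\;\le\;2e^{-\rho(v)k(r^2+2r)}. \tag{11}$$

The left inequality is Lemma 2 for $M=A_T^*A_T-I$, conditionally on $A$. The right one is Lemma 1, conditionally on $x$, together with (10). As $\eta^{-k}=e^{2kr}\le e^{2\rho(v)kr}$ and $2\eta<1$, (9) follows. ∎

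We now prove (4). We may assume $\rho(b)>1$, so that $b<1.63$. Take $r=\sqrt{H(\gamma)/\gamma}$, which gives

$$kr^2=nH(\gamma),\qquad b=\alpha+2\sqrt\alpha\,(1+r).$$

To apply Lemma 3 with $v=b$, it remains to check that $r\ge\sqrt3$. Since $m<n$, we have $b\ge2\sqrt\gamma+2\sqrt{H(\gamma)}$. The right side is concave in $\gamma$ and exceeds $1.9$ at both $\gamma=1/8$ and $\gamma=1$. Hence $\gamma<1/8$, and concavity of $H$ gives $r^2\ge8H(1/8)>3$.

The inequality $\binom nk\gamma^k(1-\gamma)^{n-k}\le1$ shows that there are at most $e^{nH(\gamma)}$ sets $T$. Summing (9) over them yields

$$P(\delta_k\ge b)\le e^{nH(\gamma)}\,e^{-\rho(b)\,nH(\gamma)}.$$

This is (4). If $b\le1$, then $\rho(b)-1\ge\rho(1)-1>1/5$, which completes the proof of Theorem 1. ∎

## 3 Examples and Discussion

The two examples below concern only the sharpness of Theorem 1 and are not used in its proof.

**Example 1 (the threshold and the exponent).** Fix $\beta>0$, take $k=1$ and $m=\lceil4\beta^{-2}\log n\rceil$, and let $n\to\infty$. Then $nH(\gamma)=\log n+O(1)$ and $b\to\beta$. The squared column norms are independent copies of $S_m/m$, so

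$$P(\delta_1\ge b)=1-(1-q)^n,\qquad q=P(|S_m/m-1|\ge b).$$

Cramér's theorem for exponential variables states that $m^{-1}\log P(S_m/m\ge1+s)\to-(s-\log(1+s))$ for each fixed $s>0$. Together with Lemma 1, it gives $q=n^{-\rho(\beta)+o(1)}$.

If $\beta<b_0$, the failure probability is therefore $n^{-(\rho(\beta)-1)+o(1)}$, which matches (4). If $\beta>b_0$, then $nq\to\infty$, and (5) fails with probability tending to one.

**Example 2 (fixed ratios).** Some restriction is also needed when $\alpha$ and $\gamma<1/2$ are fixed and $n\to\infty$. Each entry of the first row satisfies $m|A_{1j}|^2\ge\log(1/(2\gamma))$ with probability $2\gamma$. With probability tending to one, at least $k$ entries do so. Choosing $T$ among their columns gives

$$\delta_k\ge\sum_{j\in T}|A_{1j}|^2-1\ge\alpha\log\frac1{2\gamma}-1.$$

On the other hand, $b\le\alpha+2\sqrt\alpha+2\sqrt{\alpha\log(e/\gamma)}$. For each $\alpha$, the bound (5) thus fails once $\gamma$ is small enough.

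We next compare the proof with the covering argument. That argument constructs an $\eta$-net of the sphere of $\mathbb C^k$, bounds its size by $(1+2/\eta)^{2k}$, and shows that some net point satisfies $|x^*Mx|\ge(1-2\eta)\|M\|$ [10, Lemmas 5.2 and 5.4]. Lemma 2 replaces these three steps by one evaluation of (6). It attains the same factor $1-2\eta$ at the smaller cost $\eta^{1-k}$, which the cross term $2kr$ in (10) absorbs.

The proof also avoids a gap in [4]. Between Eqs. (20) and (21) of that paper, a denominator $4(\alpha+1)$ becomes $4\alpha$. With the original denominator, the last term of (5) acquires a factor $\sqrt{1+\alpha}$. Our argument does not incur this factor. Indeed, if $\varepsilon\ge\sqrt{4nH(\gamma)/m}$ and $\alpha+2\sqrt\alpha+\varepsilon\le b_0$, then Lemma 3 with $r=\varepsilon/(2\sqrt\alpha)$ gives

$$P\bigl(\delta_k\ge\alpha+2\sqrt\alpha+\varepsilon\bigr)\le\binom nk e^{-m\varepsilon^2/4}. \tag{12}$$

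In this range, (12) is stronger than Eq. (20) of [4] and covers both ends of the spectrum.

## 4 Conclusion

This paper derived the isometry bound $\delta_k<b$ for complex Gaussian matrices with $m<n$ by estimating one probability in two ways. The failure probability is exponentially small in $nH(\gamma)$ when $b\le1.62$, and is at most $e^{-nH(\gamma)/5}$ in the RIP range $b\le1$. The case $k=1$ shows that the threshold $b_0$ and the exponent in (4) cannot be improved in general.
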